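# Standard Condition Number Detection with Whitening: Exact Distribution for Complex Gaussian Data under Arbitrary Covariance Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard condition number (SCN) of a whitened sample covariance matrix is a scale-invariant statistic for detecting signals in unknown colored noise. Udupitiya *et al.* expressed its false-alarm probability as a single integral when the sensing noise covariance is proportional to the training covariance. Their detection probability, for one source and $m$ sensors, is an $m$-fold integral. This paper treats zero-mean complex Gaussian data with arbitrary positive definite training and sensing covariances, and with $n\ge m$ training and $p\ge m$ sensing snapshots. We obtain the SCN distribution from a single integral involving a determinant of order $n+p-2m$, and evaluate the integral in terms of rational functions and logarithms. We then prove a dimension-free correlation inequality for the extreme eigenvalues. It implies that treating them as independent changes the SCN distribution function at any threshold $t>1$ by at most $\pi/(4\sqrt t)$, and the exponent $1/2$ is optimal. For fixed $n-m$ and $p-m$, we derive a large-array approximation with error $O(1/m)$, uniformly over all covariances, and the limiting receiver operating characteristic for one source.

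**Index Terms.** Standard condition number, $F$-matrix, covariance mismatch, extreme eigenvalues, random matrix theory.

## I. Introduction

Eigenvalue-based detectors are used in radar, cognitive radio and integrated sensing because they need little knowledge of the signal or the channel [1]–[3]. The *standard condition number* (SCN), the largest sample eigenvalue divided by the smallest, also needs no knowledge of the noise power. In colored noise, the sensing data are first whitened with a covariance estimated from noise-only samples. The relevant eigenvalues are then those of a complex $F$-matrix.

*Without whitening*, the theory is well developed. Finite-sample SCN distributions of Wishart matrices appear in [4], and a recent two-antenna analysis in [5]. Asymptotic independence of the extreme eigenvalues and condition number limits for correlated Wishart matrices are proved in [6]. The law of the smallest eigenvalue is a determinant whose order is the number of samples in excess of the dimension [7], [8].

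*With whitening*, small determinants of this kind are known for a single extreme eigenvalue, under the null [9] and under a rank-one alternative [10]. The probability that the whole spectrum lies in an interval is known as an $m\times m$ determinant, where $m$ is the number of sensors. See [11] for the null case and [12] for correlated ensembles, where repeated population eigenvalues require confluent limits.

The closest work is that of Udupitiya, Atapattu, Dharmawansa, Tellambura and Debbah [1]. They assume that interference only rescales the noise covariance. Their Theorem 1 gives the null distribution of the SCN as one integral. Their Theorem 2 gives the rank-one alternative as an $m$-fold integral, which they reduce to an infinite series of Appell functions when both sample sizes equal $m$.

This paper keeps the complex Gaussian model of [1], with $n,p\ge m$ snapshots, but allows any positive definite sensing covariance. It makes three contributions.

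(i) One formula, with a determinant of order $n+p-2m$, covers both theorems of [1], any number of sources and any Gaussian interference. It needs no confluent limits and has an elementary closed form (Theorem 1).

(ii) The two extreme eigenvalues satisfy a correlation inequality whose constant does not depend on $m,n,p$ or the covariances (Theorem 2). This reduces the SCN distribution to two one-sided distributions, with explicit error bounds that have the optimal order when $m=n=p$ (Theorem 3). We are not aware of an earlier inequality of this kind, even under the null.

(iii) For fixed $n-m$ and $p-m$, we give a large-array law with an error bound that is uniform in the covariances (Theorem 4). In this regime the SCN detector needs an SNR of order $m$ to detect one source.

## II. System Model and Signal Model

Throughout, $n,p\ge m\ge2$, and
$$\alpha=n-m,\qquad \beta=p-m,\qquad d=\alpha+\beta,\qquad N=m+d .$$

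*1) Training Phase:* The sensors record $n$ independent $\mathcal{CN}_m(0,\Sigma)$ snapshots, where $\Sigma\succ0$ is unknown. Their sample covariance is $\widehat\Sigma$.

*2) Sensing Phase:* Independently, they record $p$ independent $\mathcal{CN}_m(0,\Sigma_s)$ snapshots, with sample covariance $\widehat\Sigma_s$. The hypotheses of [1] are
$$\mathcal H_0:\ \Sigma_s=\mu\Sigma,\qquad\qquad \mathcal H_1:\ \Sigma_s=\mu\Sigma+\rho\,\mathbf h\mathbf h^\dagger ,$$
with mismatch factor $\mu$, signal power $\rho$ and channel $\mathbf h$. Here $\Sigma_s\succ0$ is arbitrary.

*3) Whitened Model:* Let $\Theta=\Sigma^{-1/2}\Sigma_s\Sigma^{-1/2}$ have eigenvalues $\theta_1,\dots,\theta_m$. Up to the factor $n/p$, the eigenvalues of $\widehat\Psi=\widehat\Sigma^{-1}\widehat\Sigma_s$ are the eigenvalues $\lambda_1<\dots<\lambda_m$ of $W_1W_2^{-1}$, where
$$W_1\sim\mathcal{CW}_m(p,\Theta),\qquad W_2\sim\mathcal{CW}_m(n,I)\tag{1}$$
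are independent complex Wishart matrices.

## III. Standard Condition Number (SCN) Detector

The detector declares a signal when
$$\kappa=\kappa(\widehat\Psi)=\lambda_m/\lambda_1\tag{2}$$
exceeds a threshold $t>1$.

**Lemma 1 (Invariance and Reciprocity).** The law of $\kappa$ depends on $\Theta$ only through its eigenvalues, up to a common factor. Replacing $(n,p,\Theta)$ by $(p,n,\Theta^{-1})$ replaces the $\lambda_j$, in law, by their reciprocals.

*Proof:* Generalized eigenvalues are unchanged by a common congruence of $W_1$ and $W_2$. For the first claim, use a unitary congruence and note that $\kappa$ is scale-invariant. For the second, use the congruence by $\Theta^{-1/2}$ and exchange the two matrices. ∎

We therefore take $\Theta$ diagonal. The hypotheses of [1] correspond to $\Theta=\operatorname{diag}(1+\gamma_e,1,\dots,1)$, with $\gamma_e=0$ under $\mathcal H_0$ and $\gamma_e=\rho\,\mathbf h^\dagger\Sigma^{-1}\mathbf h/\mu$ under $\mathcal H_1$.

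We use the following known result. Write $\Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j)$, and let $dg$ be Haar probability measure on $U(m)$.

**Lemma 2 (Joint Density [13], [14]).** The $\lambda_j$ are distributed as the eigenvalues of a Hermitian matrix $F\succ0$ with density proportional to $\det(F)^\beta\det(\Theta+F)^{-n-p}$. Their density is
$$f(\lambda)\propto\Delta(\lambda)^2h(\lambda)\prod_j\lambda_j^\beta,\qquad h(\lambda)=\int\det\big(\Theta+g\operatorname{diag}(\lambda)g^\dagger\big)^{-n-p}dg.\tag{3}$$
If the $\theta_i$ are distinct, then, up to a nonzero factor free of $\lambda$,
$$\Delta(\lambda)h(\lambda)\propto\det\big[(\theta_i+\lambda_j)^{-N-1}\big]_{i,j=1}^m.\tag{4}$$

## IV. Detection Performance of the SCN $\kappa(\widehat\Psi)$

Let $F_\kappa(t)=\Pr(\kappa\le t)$. The false-alarm probability $P_{\rm F}$ and the detection probability $P_{\rm D}$ both equal $1-F_\kappa(t)$, evaluated at the appropriate $\Theta$. Define
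$$P(a,b)=\Pr(a<\lambda_1,\ \lambda_m<b),\qquad S(a)=P(a,\infty),\qquad G(b)=P(0,b).\tag{5}$$
Let $e_k$ be the $k$th elementary symmetric polynomial in $m$ variables, with $e_k=0$ unless $0\le k\le m$. An empty determinant equals one.

**Theorem 1 (Exact Distribution).** Assume (1) with any $\Theta\succ0$. For $0\le a<b\le\infty$, put
$$x_i=\frac{1+\theta_i/b}{\theta_i+a},\qquad y_i=\frac1{x_i},$$
and let $D=[D_{rs}]_{r,s=0}^{d-1}$ have entries
$$D_{rs}=\begin{cases}\displaystyle\sum_{j=0}^n\binom nj a^j\,e_{j+r-s}(x),& r<\beta,\\[3mm]\displaystyle\sum_{j=0}^p\binom pj b^{-j}\,e_{j+s-r}(y),& r\ge\beta.\end{cases}\tag{6}$$
Then
$$P(a,b)=\frac{(1-a/b)^{m^2-\alpha\beta}\,\det D}{\prod_{i=1}^m(1+a/\theta_i)^n(1+\theta_i/b)^p}.\tag{7}$$
For $t>1$, the function $\mathcal R_t(a)=t\,(\partial_bP)(a,ta)$ is rational in $a$, and
$$F_\kappa(t)=\int_0^\infty\mathcal R_t(a)\,da=-\sum_{a_0}\operatorname*{Res}_{a=a_0}\big[\mathcal R_t(a)\log(-a)\big].\tag{8}$$
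The sum runs over the distinct points among $-\theta_i$ and $-\theta_i/t$, and the logarithm is principal.

*Proof:* See Appendix A. ∎

**Theorem 2 (Correlation Inequality).** Assume (1) with any $\Theta\succ0$. For $0<a<b<\infty$, writing $S=S(a)$ and $G=G(b)$,
$$0\le SG-P(a,b)\le\sqrt{\frac ab}\,\sqrt{S(1-S)\,G(1-G)}.\tag{9}$$

*Proof:* See Appendix B. ∎

If the extreme eigenvalues were independent, the SCN would have the distribution function
$$F^\perp(t)=\int_0^\infty S(b/t)\,dG(b)=\mathbb E\,G(t\lambda_1).\tag{10}$$
By (7), $S$ and $G$ involve only Toeplitz determinants of orders $\beta$ and $\alpha$.

**Theorem 3 (Decoupling).** Assume (1) with any $\Theta\succ0$. For every $t>1$,
$$|F_\kappa(t)-F^\perp(t)|\le\frac{\pi}{4\sqrt t}.\tag{11}$$
If $m\ge3$, then, with $\eta=\operatorname{tr}\Theta\operatorname{tr}\Theta^{-1}/m^2\ge1$,
$$\sup_{t>1}|F_\kappa(t)-F^\perp(t)|\le\frac{23\,(\alpha+1)(\beta+1)}{np\sqrt\eta}.\tag{12}$$
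For $m=n=p\to\infty$, $\Theta=I$ and $t=16m^4$,
$$\sqrt t\,\big(F_\kappa(t)-F^\perp(t)\big)\to\tfrac12K_0(\tfrac12)-\tfrac18K_1(\tfrac12)\approx0.255,\tag{13}$$
where $K_j$ is the modified Bessel function of the second kind. Thus the exponent in (11) is optimal, and so is the order $m^{-2}$ in (12) when $m=n=p$.

*Proof:* See Appendix C. ∎

For the large-array law, let $\omega$ and $\omega'$ be the smallest eigenvalues of independent $\mathcal{CW}_m(p,\Theta)$ and $\mathcal{CW}_m(n,\Theta^{-1})$ matrices. Their laws are known [8]. Appendix C recovers them in the form
$$\Pr(\omega>\xi)=e^{-\xi\operatorname{tr}\Theta^{-1}}\det\Big[\sum_{j\ge0}\frac{e_{j+r-s}(\xi/\theta_1,\dots,\xi/\theta_m)}{j!}\Big]_{r,s=0}^{\beta-1}.\tag{14}$$
For $\omega'$, replace $(\beta,\Theta)$ by $(\alpha,\Theta^{-1})$.

**Theorem 4 (Large Arrays).** There is a constant $C_{\alpha,\beta}$, depending only on $\alpha$ and $\beta$, such that under (1), for all $m\ge2$ and all $\Theta\succ0$,
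$$\sup_{t>1}\Big|F_\kappa(t)-\Pr\Big(\frac{np}{\omega\omega'}\le t\Big)\Big|\le\frac{C_{\alpha,\beta}}m.\tag{15}$$

*Proof:* See Appendix D. ∎

**Remark 1 (Relation to Earlier Formulas).** The new part of Theorem 1 is (7). The passage to (8) is standard and could also be applied to the $m\times m$ determinants of [12]. For $\Theta=I$, the order $\alpha+\beta$ agrees with [1, Theorem 1], so arbitrary signals and interference do not enlarge the determinant. When $\alpha+\beta>m$, the determinants of [12] are smaller.

**Remark 2 (Range of the Decoupling Bound).** The right side of (12) tends to zero whenever $m/n\to1$ or $m/p\to1$ as $m\to\infty$, whatever the other sample size and $\Theta$. When both ratios stay away from one and $\eta$ stays bounded, (11) and (12) remain valid but do not establish asymptotic independence.

**Corollary 1.1 (Closed Form).** Fix $m,n,p$. Let $\Theta$ have distinct eigenvalues $1,\vartheta_1,\dots,\vartheta_k$ with prescribed multiplicities. Then
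$$F_\kappa(t)=R_*+R_0\log t+\sum_{i=1}^kR_i\log\vartheta_i ,$$
where $R_*,R_0,\dots,R_k$ are rational functions of $(t,\vartheta_1,\dots,\vartheta_k)$ determined by (8). If $t$ is a ratio of two eigenvalues, the formula is read as a limit. In particular, only $\log t$ occurs under $\mathcal H_0$, and only $\log t$ and $\log(1+\gamma_e)$ occur under $\mathcal H_1$.

*Proof:* Each residue in (8) is a combination, with rational-function coefficients, of $\log(-a_0)$ and the derivatives of $\log(-a)$ at $a_0$. These derivatives are rational. The exceptional thresholds are covered by continuity of $F_\kappa$. ∎

**Corollary 1.2 (Square Case).** If $m=n=p$, then for every $\Theta\succ0$, (7) reads
$$P(a,b)=\prod_{i=1}^m\Big(\frac{\theta_i}{\theta_i+a}-\frac{\theta_i}{\theta_i+b}\Big)^m.\tag{16}$$
Hence $\kappa$ has the law of the maximum divided by the minimum of the $m^2$ variables $\theta_i\xi_{ij}$, where the $\xi_{ij}$ are independent and $\Pr(\xi_{ij}>x)=1/(1+x)$.

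**Corollary 4.1 (Limiting ROC).** Consider $\mathcal H_1$ with $\alpha,\beta$ fixed and $m\to\infty$. If $\gamma_e/m\to\bar\gamma\in[0,\infty)$, then $\kappa/m^4$ converges in law to $1/(\omega_{\alpha,\bar\gamma}\,\omega_{\beta,0})$. The two factors are independent, and
$$\Pr(\omega_{k,\bar\gamma}>x)=e^{-(1+\bar\gamma)x}\det\big[I_{r-s}(2\sqrt x)+\bar\gamma\sqrt x\,I_{r-s-1}(2\sqrt x)\big]_{r,s=0}^{k-1},\tag{17}$$
where $I_j$ is the modified Bessel function of the first kind. At any fixed $P_{\rm F}\in(0,1)$, we have $P_{\rm D}\to P_{\rm F}$ if $\gamma_e/m\to0$, and $P_{\rm D}\to1$ if $\gamma_e/m\to\infty$.

*Proof:* See Appendix D. ∎

For the largest eigenvalue alone, limits of the form (17) with $\bar\gamma=0$ or $k=0$ were obtained in [9], [10].

## V. Numerical Results

The values in this section come from the formulas, without simulation.

Take $\mathcal H_0$ with $m=n=p$, and put $M=m^2$ and $z=(t+1)/(t-1)$. With $a=e^v/\sqrt t$, (16) gives $P(a,ta)=(z+\sqrt{z^2-1}\cosh v)^{-M}$. Heine's integral then gives $\int_0^\infty P(a,ta)\,da/a=2Q_{M-1}(z)$, where $Q_j$ is the Legendre function of the second kind. By (8), applying $t\,d/dt$ to this integral yields $F_\kappa$. Together with (30) below,
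$$F_\kappa(t)=(1-z^2)Q'_{M-1}(z),\qquad F^\perp(t)=\Big(1-\frac1t\Big)^{-M}\Big[F_\kappa(t)-\frac{2MQ_{M-1}(z)}{t-1}\Big].$$
The two functions are already close for $m=2$:

| $t$ | $F_\kappa(t)$ | $F^\perp(t)$ | bound (11) |
|---|---|---|---|
| 11 | 0.254 | 0.269 | 0.237 |
| 101 | 0.741 | 0.717 | 0.078 |
| 1001 | 0.949 | 0.939 | 0.025 |

For $m=n=p\to\infty$, Corollary 4.1 gives the ROC
$$P_{\rm F}=1-uK_1(u),\qquad P_{\rm D}=1-u\sqrt{1+\bar\gamma}\,K_1\big(u\sqrt{1+\bar\gamma}\big),\qquad u>0 .$$
At $u=1/2$ we have $P_{\rm F}\approx0.17$, and $P_{\rm D}\approx0.40,\ 0.72,\ 0.95$ for $\bar\gamma=3,\ 15,\ 63$.

## VI. Conclusion

For complex Gaussian data with $n,p\ge m$, the whitened SCN has an elementary distribution function under every covariance mismatch, obtained from a determinant of order $n+p-2m$. The dependence between its two eigenvalues obeys a dimension-free bound. For fixed $n-m$ and $p-m$, this gives a large-array law that is uniform in the covariances. Real-valued data and sample sizes below $m$ are not covered.

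## Appendix A (Proof of Theorem 1)

Trading a large determinant for one whose order is the excess sample size is the strategy of [7]–[10]. Here it is done with a Möbius substitution and a biorthogonality relation.

Both sides of (7) are continuous in $\Theta$, so assume that the $\theta_i$ are distinct. Put $c=1/b$, $\delta=1-ac$ and $J=\{\beta,\dots,p-1\}$. In this appendix, $\propto$ hides factors that do not depend on $(a,b)$.

We use one elementary fact repeatedly.

(V) The $L$ polynomials $(u+a)^k(1+cu)^{L-1-k}$, $0\le k<L$, have coefficient determinant $\delta^{L(L-1)/2}$. So do the polynomials $(u-c)^k(1-au)^{L-1-k}$.

Indeed, each coefficient matrix is the $(L-1)$th symmetric power of a $2\times2$ matrix with determinant $\delta$.

*Step 1: Substitution.* By (3), (4) and Andréief's identity,
$$P(a,b)\propto\det\Big[\int_a^b\lambda^k(\theta_i+\lambda)^{-N-1}d\lambda\Big]_{1\le i\le m,\ k\in J}.$$
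Substitute $\lambda=(u+a)/(1+cu)$ with $u>0$. Then
$$d\lambda=\frac{\delta\,du}{(1+cu)^2},\qquad\theta_i+\lambda=\frac{(\theta_i+a)(1+u/y_i)}{1+cu}.$$
For $0\le j<N$,
$$\int_0^\infty u^j(1+u/y)^{-N-1}du=q_j\,y^{j+1},\qquad q_j=\frac{j!\,(N-1-j)!}{N!}.$$
On the space $\mathcal P$ of polynomials of degree less than $N$, define the linear map $\mathcal Qu^j=q_ju^j$. Let $\chi_k=(u+a)^k(1+cu)^{N-1-k}$. We obtain
$$P(a,b)\propto\delta^m\prod_i\frac{y_i}{(\theta_i+a)^{N+1}}\;\det\big[(\mathcal Q\chi_k)(y_i)\big]_{i,\ k\in J}.\tag{18}$$

*Step 2: Biorthogonality.* Pair elements of $\mathcal P$ through their coefficients, $\langle f,g\rangle=\sum_jf_jg_j$. Since $q_j\binom{N-1}j=1/N$,
$$\big\langle\mathcal Q\chi_k,(v+wu)^{N-1}\big\rangle=\frac1N(w+av)^k(v+cw)^{N-1-k}.$$
Take $v=1-c\zeta$ and $w=\zeta-a$. The right side becomes $\delta^{N-1}\zeta^k/N$, and $v+wu=(1-au)+\zeta(u-c)$. Comparing powers of $\zeta$ gives
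$$\langle\mathcal Q\chi_k,\psi_r\rangle=\delta^{N-1}q_k\,\mathbf 1_{\{k=r\}},\qquad\psi_r=(u-c)^r(1-au)^{N-1-r},\tag{19}$$
for $0\le k,r<N$.

*Step 3: The complementary determinant.* Let $R(u)=\prod_i(u-y_i)$. Let $\mathcal D$ be the coefficient determinant of the $N$ polynomials $\mathcal Q\chi_k$ ($k\in J$) and $u^sR$ ($0\le s<d$). Replacing each $\mathcal Q\chi_k$ by its remainder modulo $R$ changes neither $\mathcal D$ nor the values at the $y_i$. Since $R$ is monic, the determinant in (18) equals $\pm\Delta(y)\mathcal D$. Also,
$$\Delta(y)=\delta^{m(m-1)/2}\Delta(\theta)\prod_i(1+c\theta_i)^{1-m}.$$

We compute $\mathcal D$ in the basis $\{\mathcal Q\chi_r\}_{r=0}^{N-1}$. By (V), this basis has coefficient determinant $\propto\delta^{N(N-1)/2}$. By (19), the coordinates of $f\in\mathcal P$ in it are $\delta^{1-N}\langle f,\psi_r\rangle/q_r$. Hence
$$\mathcal D\propto\delta^{N(N-1)/2-d(N-1)}\det\big[\langle u^sR,\psi_r\rangle\big]_{r\notin J,\ 0\le s<d}.$$
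The $\psi_r$ with $r<\beta$ share the factor $(1-au)^n$, and those with $r\ge p$ share the factor $(u-c)^p$. By (V), after extracting $\delta^{\beta(\beta-1)/2+\alpha(\alpha-1)/2}$, we may replace them by
$$u^r(1-au)^n\quad(0\le r<\beta),\qquad u^{r-\beta}(u-c)^p\quad(\beta\le r<d).$$
The coefficient of $u^k$ in $R$ is $(-1)^{m-k}e_{m-k}(y)=(-1)^{m-k}e_k(x)\prod_iy_i$. Therefore
$$\langle u^sR,\,u^r(1-au)^n\rangle=(-1)^{m+r+s}D_{rs}\prod_iy_i\qquad(r<\beta),$$
$$\langle u^sR,\,u^{r-\beta}(u-c)^p\rangle=(-1)^{r+s}D_{rs}\qquad(r\ge\beta).$$

*Step 4: Normalization.* The total exponent of $\delta$ is
$$m+\binom m2+\binom N2-d(N-1)+\binom\alpha2+\binom\beta2=m^2-\alpha\beta .$$
The factors attached to $\theta_i$ multiply to
$$y_i^{1+\beta}(\theta_i+a)^{-N-1}(1+c\theta_i)^{1-m}=(\theta_i+a)^{-n}(1+c\theta_i)^{-p}.$$
This proves (7) up to a constant. At $a=c=0$ we have $P=1$, and $D$ is block diagonal with two unitriangular blocks. So the constant is one.

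*Step 5: The SCN.* The derivative $\partial_bP(a,b)$ is the density of $\lambda_m$ at $b$ on the event $\{\lambda_1>a\}$. Thus $F_\kappa(t)=\int_0^\infty(\partial_bP)(b/t,b)\,db$, which is the integral in (8).

By (7), $\mathcal R_t$ is rational, with possible poles at $0$, $-\theta_i$ and $-\theta_i/t$. It is nonnegative and integrable on $(0,\infty)$, so it is regular at $0$ and is $O(a^{-2})$ at infinity. Integrating $\mathcal R_t(a)\log(-a)$ over a keyhole contour around $[0,\infty)$ gives the residue sum. ∎

## Appendix B (Proof of Theorem 2)

We write $P(a,b)$ as an inner product of two vectors and bound the angle between the subspaces that contain them. This adapts the tensorization argument for maximal correlation [15]. The one-sided probabilities that arise are first-row probabilities of dual Schur measures (see [16]), although we do not use that theory.

Partitions $\nu,\tau,\sigma$ have at most $m$ parts. Let $s_\nu(Z)$ be the Schur polynomial in the eigenvalues of $Z$, and let $H_\nu$ be the product of hook lengths. Then $e^{\operatorname{tr}Z}=\sum_\nu s_\nu(Z)/H_\nu$ [17]. For an integer $r\ge0$, define
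$$E_r(Z)=\sum_{\nu_1\le r}\frac{s_\nu(Z)}{H_\nu},\qquad k_r(g)=\sum_{\nu_1\le r}s_\nu(I)\,\overline{s_\nu(g)} .$$
Schur orthogonality gives two facts. First,
$$\int k_r(g)\,e^{\operatorname{tr}Zg}\,dg=E_r(Z),\qquad\text{and in particular}\quad\int k_r(g)\,dg=1.\tag{20}$$
Second, $\int k_r(g)\pi(g)\,dg$ is an orthogonal projection for every unitary representation $\pi$ of $U(m)$.

Below, $\widetilde\Gamma_m(k)=\pi^{m(m-1)/2}\prod_{i=1}^m(k-i)!$.

*Step 1: A Laplace transform.* For $T\succ0$ and any complex matrix $Z$,
$$\int_{V\succ0}e^{-\operatorname{tr}TV}\det(Z+V)^r\,dV=\widetilde\Gamma_m(m+r)\det(T)^{-m-r}E_r(TZ).\tag{21}$$
This is the complex form of a classical identity for the smallest Wishart root [18, Sec. 9.7]. We include a proof.

By a change of variables and continuity, assume that $T=I$ and $Z$ is invertible. The dual Cauchy identity gives
$$\det(Z+V)^r=\det(Z)^r\sum_{\tau_1\le r}s_\tau(Z^{-1}V)\,s_{\tau'}(1^r),$$
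where $\tau'$ is the conjugate partition. Put $l_i=\tau_i+m-i$, $\ \bar l_i=m+r-1-l_i$ and $\nu_i=r-\tau_{m+1-i}$. The matrix gamma integral [13] is
$$\int_{V\succ0}e^{-\operatorname{tr}V}s_\tau(Z^{-1}V)\,dV=\pi^{m(m-1)/2}s_\tau(Z^{-1})\prod_il_i!\,.$$
The bialternant and hook formulas [17] give
$$\det(Z)^rs_\tau(Z^{-1})=s_\nu(Z),\qquad s_{\tau'}(1^r)=|\Delta(l)|\prod_i\frac{(r+i-1)!}{l_i!\,\bar l_i!},\qquad\frac1{H_\nu}=\frac{|\Delta(l)|}{\prod_i\bar l_i!}.$$
So the coefficient of $s_\nu(Z)$ is $\widetilde\Gamma_m(m+r)/H_\nu$, which proves (21).

*Step 2: A two-sided identity.* Let $A,B\succeq0$ and $C\succ0$. For $g,g'\in U(m)$, put $Z=A^{1/2}gA^{1/2}+B^{1/2}g'B^{1/2}$. We claim that
$$\frac{\widetilde\Gamma_m(n+p)}{\widetilde\Gamma_m(n)\widetilde\Gamma_m(p)}\int_{0\prec V\prec C}\det(A+V)^\alpha\det(B+C-V)^\beta\,dV=\iint k_\alpha(g)k_\beta(g')\det(C+Z)^N\,dg\,dg'.\tag{22}$$
Both sides are continuous in $C$ and grow polynomially, so it suffices to compare their Laplace transforms in $C$. The left side is a convolution. Apply (21), note that $m+N=n+p$, and cancel $\widetilde\Gamma_m(n+p)\det(T)^{-n-p}$. The claim becomes
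$$E_\alpha(TA)E_\beta(TB)=\iint k_\alpha(g)k_\beta(g')\,E_N(TZ)\,dg\,dg'.\tag{23}$$
By (20), this holds for all complex $T$ if $E_N(TZ)$ is replaced by $e^{\operatorname{tr}TZ}$. It remains to show that the terms $s_\sigma(TZ)$ with $\sigma_1>N$ integrate to zero.

Let $\mathcal V_\sigma$ be the span of the polynomials $T\mapsto s_\sigma(TZ)$ over all complex $Z$. This is the space of matrix coefficients of the irreducible representation $\sigma$, and the polynomials in $T$ form the direct sum $\bigoplus_\sigma\mathcal V_\sigma$. Every constituent $\sigma$ of a tensor product $\nu\otimes\tau$ has $\sigma_1\le\nu_1+\tau_1$. Hence the $\mathcal V_\sigma$-component of $E_\alpha(TA)E_\beta(TB)$ vanishes when $\sigma_1>\alpha+\beta$. That component equals $\iint k_\alpha k_\beta\,s_\sigma(TZ)/H_\sigma$. Since $N\ge\alpha+\beta$, (23) follows.

*Step 3: An inner product.* With $F$ as in Lemma 2, let $U=\Theta^{1/2}(\Theta+F)^{-1}\Theta^{1/2}$. Inversion has Jacobian $\det(U)^{-2m}$. So $U$ has the matrix beta density, proportional to $\det(U)^\alpha\det(I-U)^\beta$, with the normalizing constant shown in (22). Choose the diagonal matrices
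$$A=\Theta(\Theta+bI)^{-1},\qquad B=a(\Theta+aI)^{-1},\qquad C=I-A-B\succ0 .$$
Then $F\prec bI$ is equivalent to $U\succ A$, and $F\succ aI$ is equivalent to $I-U\succ B$. The left side of (22) is therefore $P(a,b)$. The diagonal entries satisfy
$$\frac{A_iB_i}{(1-A_i)(1-B_i)}=\frac{\theta_i}b\cdot\frac a{\theta_i}=\frac ab\qquad\text{for every }i.\tag{24}$$

Let $\mathbf e_i$ be the standard basis of $\mathbb C^m$. In $\mathbb C^m\oplus\mathbb C^m\oplus\mathbb C^m$, the vectors
$$v_i=\big(\sqrt{A_i}\,\mathbf e_i,\ \sqrt{C_i}\,\mathbf e_i,\ \sqrt{B_i}\,\mathbf e_i\big)$$
are orthonormal. Thus $\Omega=(v_1\wedge\dots\wedge v_m)^{\otimes N}$ is a unit vector in $(\Lambda^m\mathbb C^{3m})^{\otimes N}$. Let $\pi(g)$ and $\pi'(g')$ be the unitary operators on this space induced by $g\oplus I\oplus I$ and $I\oplus I\oplus g'$. Inner products of wedges are Gram determinants, so
$$\langle\Omega,\pi(g)\pi'(g')\Omega\rangle=\det(C+Z)^N .$$
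Define the orthogonal projections $\Pi=\int k_\alpha(g)\pi(g)\,dg$ and $\Pi'=\int k_\beta(g')\pi'(g')\,dg'$. Apply (22) to the triples $(A,B,C)$, $(A,0,I-A)$ and $(0,B,I-B)$. This gives
$$P(a,b)=\langle\Pi\Omega,\Pi'\Omega\rangle,\qquad G=\langle\Omega,\Pi\Omega\rangle=\|\Pi\Omega\|^2,\qquad S=\langle\Omega,\Pi'\Omega\rangle=\|\Pi'\Omega\|^2.\tag{25}$$

*Step 4: The angle.* Set
$$u_i=\frac{(\mathbf e_i,0,0)-\sqrt{A_i}\,v_i}{\sqrt{1-A_i}},\qquad u_i'=\frac{(0,0,\mathbf e_i)-\sqrt{B_i}\,v_i}{\sqrt{1-B_i}} .$$
The families $\{v_i,u_i\}$ and $\{v_i,u_i'\}$ are orthonormal. Call their spans $\mathcal E$ and $\mathcal E'$. By (24),
$$\langle u_i,u_j'\rangle=-\sqrt{a/b}\;\mathbf 1_{\{i=j\}} .$$
Since $\mathcal E$ contains $\mathbb C^m\oplus0\oplus0$, it contains every $(g\oplus I\oplus I)v_i$. Hence $\Pi\Omega\in(\Lambda^m\mathcal E)^{\otimes N}$. In the same way, $\Pi'\Omega\in(\Lambda^m\mathcal E')^{\otimes N}$.

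Tensor products of wedges of the basis vectors give orthonormal bases of these two spaces, matched by $u_i\leftrightarrow u_i'$. Unmatched basis elements are orthogonal. A matched pair with $k$ factors of type $u$ has inner product $(-\sqrt{a/b})^k$. The only element with $k=0$ is $\Omega$.

By (25), the vectors $\Pi\Omega-G\Omega$ and $\Pi'\Omega-S\Omega$ are orthogonal to $\Omega$, so they involve only $k\ge1$. Their squared norms are $G(1-G)$ and $S(1-S)$, and their inner product is $P(a,b)-SG$. Cauchy–Schwarz now bounds $|P(a,b)-SG|$ by the right side of (9).

*Step 5: The sign.* Let $G(b\,|\,a)=\Pr(\lambda_m\le b\mid\lambda_1=a)$. We show that it is nonincreasing in $a$. Positive dependence of ordered roots goes back to [19].

Fix a point of the chamber $0<\lambda_1<\dots<\lambda_m$ and indices $j<k$. Write $\Phi(x,y)$ for $\Delta(\lambda)h(\lambda)$ as a function of $(\lambda_j,\lambda_k)=(x,y)$. For distinct $\theta_i$, (4) and the three-term Plücker relation give
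$$\Phi(x,y)\Phi(x',y')-\Phi(x,y')\Phi(x',y)=\Phi(x,x')\Phi(y,y').$$
Because $h>0$, the right side has the sign of $(x'-x)(y'-y)\,q(x)q(x')q(y)q(y')$, where $q(z)=\prod_{l\ne j,k}(z-\lambda_l)$. This is positive when $x'$ and $y'$ are slightly larger than $x$ and $y$. Hence $\partial_j\partial_k\log(\Delta h)\ge0$. The inequality extends to repeated $\theta_i$, since $h$ is smooth in $(\Theta,\lambda)$. Also $\partial_j\partial_k\log\Delta=(\lambda_j-\lambda_k)^{-2}>0$.

So all mixed second derivatives of $\log f$ are nonnegative on the chamber, which is a convex sublattice of $\mathbb R^m$. Integrating over the parallelogram with vertices $\lambda,\lambda',\lambda\wedge\lambda',\lambda\vee\lambda'$ gives
$$f(\lambda\wedge\lambda')f(\lambda\vee\lambda')\ge f(\lambda)f(\lambda'),$$
where $\wedge$ and $\vee$ now denote coordinatewise minimum and maximum. This property passes to marginal densities [20], in particular to that of $(\lambda_1,\lambda_m)$. The conditional laws of $\lambda_m$ therefore have monotone likelihood ratio in $a$, which proves the monotonicity.

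Averaging over $\lambda_1>a$ and over $\lambda_1\le a$ gives
$$\frac{P(a,b)}S\le G(b\,|\,a)\le\frac{G-P(a,b)}{1-S}.\tag{26}$$
Comparing the outer terms yields $P(a,b)\le SG$. ∎

## Appendix C (Proof of Theorem 3)

*Step 1: Proof of (11).* Combine (9) and (26) at $b=ta$:
$$-\sqrt{\frac{G(1-G)}t}\sqrt{\frac{1-S}S}\ \le\ G(ta\,|\,a)-G(ta)\ \le\ \sqrt{\frac{G(1-G)}t}\sqrt{\frac S{1-S}} .$$
Put $a=\lambda_1$ and take expectations. The middle term becomes $F_\kappa(t)-F^\perp(t)$, and $S(\lambda_1)$ is uniform on $(0,1)$. Since $G(1-G)\le1/4$ and $\int_0^1\sqrt{u/(1-u)}\,du=\pi/2$, (11) follows.

Alternatively, use $G(1-G)\le G$ and Hölder's inequality with exponents $4$ and $4/3$. We have $\mathbb E\,G(t\lambda_1)^2\le F^\perp(t)$ and
$$\Big(\int_0^1\Big(\frac u{1-u}\Big)^{2/3}du\Big)^{3/4}=\Big(\frac{4\pi}{3\sqrt3}\Big)^{3/4}<2 .$$
Thus $|F_\kappa(t)-F^\perp(t)|\le2t^{-1/2}F^\perp(t)^{1/4}$. Markov's inequality gives $F^\perp(t)\le t^2\,\mathbb E\lambda_1^2\;\mathbb E\lambda_m^{-2}$. With $\|\cdot\|_2$ denoting the root mean square,
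$$\sup_{t>1}|F_\kappa(t)-F^\perp(t)|\le2\big(\|\lambda_1\|_2\,\|\lambda_m^{-1}\|_2\big)^{1/2}.\tag{27}$$

*Step 2: The one-sided law.* For a Laurent series $\phi=\sum_k\phi_ku^k$ converging on $u\neq0$, let $T_\beta(\phi)=\det[\phi_{r-s}]_{r,s=0}^{\beta-1}$. This is unchanged by a rescaling of $u$. The Heine–Szegő formula therefore gives, for every $\varrho>0$,
$$T_\beta(\phi)=\mathbb E\prod_{j=1}^\beta\phi(\varrho u_j),\tag{28}$$
where the $u_j$ are the eigenvalues of a Haar unitary matrix of order $\beta$.

Put $z_i=\xi/\theta_i$, $\ \zeta_i=z_i/(1+z_i/n)$ and $w=\sum_iz_i$, and define
$$\phi(u)=\Big(1+\frac1{nu}\Big)^n\prod_i(1+\zeta_iu),\qquad\phi_\infty(u)=e^{1/u}\prod_i(1+z_iu).$$
At $a=\xi/n$ and $b=\infty$, the matrix $D$ is block triangular, and (7) becomes
$$\Pr(n\lambda_1>\xi)=T_\beta(\phi)\prod_i(1+z_i/n)^{-n}.$$
Let $n\to\infty$ with $m,p,\Theta$ fixed. Then $W_2/n\to I$, so $n\lambda_1\to\omega$ in law. We obtain $\Pr(\omega>\xi)=e^{-w}T_\beta(\phi_\infty)$, which is (14). Taking $\varrho=w^{-1/2}$ in (28) gives
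$$\Pr(\omega\operatorname{tr}\Theta^{-1}>w)\le\exp(-w+2\beta\sqrt w).\tag{29}$$

*Step 3: Proof of (12).* Realize $\omega$ as the smallest eigenvalue of $W_1$. By (29), $\sqrt{\omega\operatorname{tr}\Theta^{-1}}$ exceeds $2\beta+v$ with probability at most $e^{-v^2}$ for $v>0$. Minkowski's inequality gives
$$\|\omega\operatorname{tr}\Theta^{-1}\|_2\le(2\beta+2^{1/4})^2\le4(\beta+1)^2 .$$
For a second bound, choose $i$ with $\theta_i$ smallest. Then $\omega\le1/(W_1^{-1})_{ii}$, which is $\theta_i$ times a Gamma$(\beta+1)$ variable. Since $\theta_i\operatorname{tr}\Theta^{-1}\le m$,
$$\|\omega\operatorname{tr}\Theta^{-1}\|_2\le\sqrt2\,m(\beta+1).$$
Averaging the two bounds with weights $m/(p+1)$ and $(\beta+1)/(p+1)$ gives
$$\|\omega\operatorname{tr}\Theta^{-1}\|_2\le(4+\sqrt2)\,m(\beta+1)^2/p .$$

Let $\mathbf v$ be a unit eigenvector of $W_1$ for $\omega$. Then $\lambda_1\le\omega/(\mathbf v^\dagger W_2\mathbf v)$, and the denominator is a Gamma$(n)$ variable independent of $W_1$. For $n\ge3$, its inverse has second moment $1/((n-1)(n-2))\le9/(2n^2)$. With $K=3+6\sqrt2$, this and Lemma 1 give
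$$\|\lambda_1\|_2\le\frac{Km(\beta+1)^2}{np\operatorname{tr}\Theta^{-1}},\qquad\|\lambda_m^{-1}\|_2\le\frac{Km(\alpha+1)^2}{np\operatorname{tr}\Theta}.$$
Since $2K<23$, (27) proves (12).

*Step 4: Proof of (13).* Let $m=n=p$, $\Theta=I$ and $M=m^2$. Then $S(a)=(1+a)^{-M}$, $\ G(b)=(1+1/b)^{-M}$ and $P(a,b)=(1-a/b)^MS(a)G(b)$. By (8),
$$F_\kappa(t)=\Big(1-\frac1t\Big)^MF^\perp(t)+\frac Mt\Big(1-\frac1t\Big)^{M-1}\int_0^\infty S(a)G(ta)\frac{da}a.\tag{30}$$
Take $t=16M^2$ and $a=v/M$. By Bernoulli's inequality, the integrand in $v$ is at most $16/((1+v)(1+16v))$. By dominated convergence, the integral tends to
$$\int_0^\infty e^{-v-1/(16v)}\frac{dv}v=2K_0(\tfrac12).$$
Both $M\lambda_1$ and $M/\lambda_m$ converge in law to unit exponentials, so $F^\perp(t)\to\int_0^\infty e^{-v-1/(16v)}dv=\frac12K_1(\frac12)$. Since $M/\sqrt t=1/4$, (30) gives (13). ∎

## Appendix D (Proofs of Theorem 4 and Corollary 4.1)

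*Theorem 4.* Use the notation of Appendix C, Step 2. Let $\varrho=(1+w)^{-1/2}$ and $L_w=e^{2\sqrt{1+w}}$.

The Laurent coefficients of $\phi$ lie between zero and those of $\phi_\infty$. On $|u|=\varrho$, both functions are therefore bounded by $\phi_\infty(\varrho)\le L_w$, and
$$|\phi_\infty(u)-\phi(u)|\le\phi_\infty(\varrho)-\phi(\varrho)\le L_w\log\frac{\phi_\infty(\varrho)}{\phi(\varrho)}\le L_w\Big(\frac{1+w}{2n}+\frac{w^2}n\Big).$$
The last step uses $v-\log(1+v)\le v^2/2$ and $z_i-\zeta_i\le z_i^2/n$. By (28), both Toeplitz determinants are at most $L_w^\beta$ in modulus, and
$$|T_\beta(\phi)-T_\beta(\phi_\infty)|\le2\beta(1+w)^2L_w^\beta/n .$$

Let $\mathcal A=\prod_i(1+z_i/n)^{-n}$. For $w\le n$,
$$e^{-w}\le\mathcal A\le(1+w/n)^{-n}\le2^{-w},\qquad\mathcal A-e^{-w}\le\mathcal A\,\frac{w^2}{2n}.$$
Consequently,
$$|\Pr(n\lambda_1>\xi)-\Pr(\omega>\xi)|\le\frac{(2\beta+1)(1+w)^2\,2^{-w}L_w^\beta}n\le\frac{C_\beta}n ,$$
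where $C_\beta$ depends only on $\beta$. For $w>n$, each probability is at most its value at $w=n$, and hence at most $2^{-n}L_n^\beta\le C_\beta/n$. The bound thus holds for all $\xi$.

By Lemma 1, the distribution functions of $p/\lambda_m$ and $\omega'$ differ by at most $C_\alpha/p$. Replacing the two independent factors in (10) one at a time gives
$$\Big|F^\perp(t)-\Pr\Big(\frac{np}{\omega\omega'}\le t\Big)\Big|\le\frac{C_\alpha}p+\frac{C_\beta}n .$$
Adding (12) proves (15) for $m\ge3$. Enlarging the constant covers $m=2$. ∎

*Corollary 4.1.* In the formula for $\Pr(m\omega'>x)$ we have $z_i=x\theta_i/m$. Thus $w\to(1+\bar\gamma)x$, and
$$\phi_\infty(u)\to e^{1/u+xu}(1+\bar\gamma xu)$$
uniformly on circles centered at the origin. The coefficient of $u^k$ in the limit is
$$x^{k/2}\big[I_k(2\sqrt x)+\bar\gamma\sqrt x\,I_{k-1}(2\sqrt x)\big],$$
and the factor $x^{k/2}$ cancels in the Toeplitz determinant. This gives (17) with order $\alpha$. For $m\omega$ we have $z_i=x/(m\theta_i)$, and the same computation gives (17) with order $\beta$ and $\bar\gamma=0$.

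These limits are continuous, tend to one as $x\to0$, and tend to zero as $x\to\infty$ by (29). Since $np/m^2\to1$, (15) gives the stated convergence of $\kappa/m^4$.

If $\gamma_e/m\to0$, both hypotheses have the same continuous limit law, so $P_{\rm D}-P_{\rm F}\to0$ uniformly in $t$. If $\gamma_e/m\to\infty$, then $\omega'\operatorname{tr}\Theta$ is tight by (29), so $m\omega'\to0$ in probability, while $m\omega$ stays tight. Hence $\kappa/m^4\to\infty$ in probability. The threshold for a fixed $P_{\rm F}$ is $O(m^4)$, so $P_{\rm D}\to1$. ∎

## References

[1] T. Udupitiya, S. Atapattu, P. Dharmawansa, C. Tellambura, and M. Debbah, "Standard condition number–based robust signal detection with whitening under uncertainty," arXiv:2411.17939.

[2] Y. Zeng and Y.-C. Liang, "Eigenvalue-based spectrum sensing algorithms for cognitive radio," *IEEE Trans. Commun.*, vol. 57, 2009.

[3] R. R. Nadakuditi and J. W. Silverstein, "Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

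[4] M. Matthaiou, M. R. McKay, P. J. Smith, and J. A. Nossek, "On the condition number distribution of complex Wishart matrices," *IEEE Trans. Commun.*, vol. 58, 2010.

[5] A. Obando, T. Udupitiya, S. Atapattu, and K. Sithamparanathan, "Standard condition number-based detection for MIMO ISAC systems under noise uncertainty," arXiv:2603.11516.

[6] W. Hachem, A. Hardy, and J. Najim, "Large complex correlated Wishart matrices: Fluctuations and asymptotic independence at the edges," *Ann. Probab.*, vol. 44, 2016.

[7] P. J. Forrester and T. D. Hughes, "Complex Wishart matrices and conductance in mesoscopic systems: Exact results," *J. Math. Phys.*, vol. 35, 1994.

[8] T. Wirtz and T. Guhr, "Distribution of the smallest eigenvalue in complex and real correlated Wishart ensembles," arXiv:1310.2467.

[9] L. Moreno-Pozas, D. Morales-Jimenez, and M. R. McKay, "Extreme eigenvalue distributions of Jacobi ensembles: New exact representations, asymptotics and finite size corrections," *Nucl. Phys. B*, 2019.

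[10] L. D. Chamain, P. Dharmawansa, S. Atapattu, and C. Tellambura, "Eigenvalue-based detection of a signal in colored noise: Finite and asymptotic analyses," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] M. Chiani, "On the probability that all eigenvalues of Gaussian, Wishart, and double Wishart random matrices lie within an interval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] S. Kumar, "Gap probabilities and densities of extreme eigenvalues of random matrices: Exact results," arXiv:1507.08830.

[13] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.

[14] K. I. Gross and D. St. P. Richards, "Total positivity, spherical series, and hypergeometric functions of matrix argument," *J. Approx. Theory*, vol. 59, 1989.

[15] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

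[16] D. Betea, A. Nazarov, P. Nikitin, and T. Scrimshaw, "Limit shapes and fluctuations for $(GL_n,GL_k)$ skew Howe duality," arXiv:2408.11419.

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford Univ. Press, 1995.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[19] R. L. Dykstra and J. E. Hewett, "Positive dependence of the roots of a Wishart matrix," *Ann. Statist.*, vol. 6, 1978.

[20] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *J. Multivariate Anal.*, vol. 10, 1980.
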